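# How Much of the Sensing Matrix Must Be Hidden for Stable Recovery?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A signal in a finite union of $d$-dimensional subspaces can be recovered stably from slightly more than $d$ Gaussian measurements if it is independent of the sensing matrix. Otherwise about $2d$ are needed. We ask how many rows must be independent of the signal when the other $m$ are public. For $m\approx(1+\varepsilon)d$ and $e^{O(d)}$ subspaces, we show that $s$ hidden rows give a bounded stability constant if $(s+1)\varepsilon>1$, and that no estimator achieves this for all unions if $(s+1)\varepsilon<1$. The main tool is a non-asymptotic bound, uniform over signals and noise, which confines the signal near an affine space of dimension $\lfloor d/(m-d)\rfloor$. For sparse signals this space can be replaced by a list of asymptotically optimal size, so one hidden row is enough.**

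## I. Introduction

Suppose that a signal $\mathbf x^\star\in\mathbb R^n$ is observed through two groups of measurements,

$$\mathbf y=A\mathbf x^\star+\mathbf w,\qquad \mathbf y'=B\mathbf x^\star+\mathbf w'. \tag{1}$$

Unless stated otherwise, $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{s\times n}$ are independent, with i.i.d. $N(0,1/m)$ and $N(0,1/s)$ entries. The estimator knows both matrices. The triple $(\mathbf x^\star,\mathbf w,\mathbf w')$ is chosen by an adversary who has seen the *public* matrix $A$ but not the *hidden* matrix $B$. The signal model is a union of affine subspaces, or *flats*:

$$\mathcal M=\bigcup_{i=1}^N\mathcal M_i,\qquad \dim\mathcal M_i\le d.$$

One line of work hides every row. Reeves [1] showed that least squares with $m>d$ such rows is stable. Its error constant grows like $N^{1/(m-d)}$ and does not depend on $n$ or on how the flats are arranged. He stresses that this result needs the signal and noise to be independent of the matrix.

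A second line hides nothing. Here roughly $2d$ rows are needed in general, even without noise [2], [3]. Gilbert et al. [4] consider intermediate adversaries with bounded information or computation, but do not address thresholds between $d$ and $2d$.

Coding theory suggests a way between these extremes: compute a short list of candidates, then select one using a little secret randomness [5], [6]. Without noise, short lists exist. For sparse vectors, generic matrices attain the generalized Singleton bound [7], [8]. For smooth $d$-manifolds, generic projections have fibers of size at most $m/(m-d)$ [9]. These results give no bound on noise amplification. Noisy list approximation has been studied under coherence conditions [10].

We show that, for general unions, noise destroys short lists but preserves a low-dimensional flat around the candidates. The dimension of this flat determines how many rows must be hidden, and leads to the threshold

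$$(s+1)(m-d)>d. \tag{2}$$

For $s=0$ this is the classical condition $m>2d$. As $s$ grows it approaches the condition $m>d$ of [1]. Table I gives examples. We are not aware of earlier work on this tradeoff.

TABLE I
Exponent of $N$ in the worst-case stability constant, with $k=\lfloor d/(m-d)\rfloor$.

| public rows ($m$) | dimension ($d$) | $k$ | $k$ hidden rows | $k-1$ hidden rows |
|---|---|---|---|---|
| 1500 | 1000 | 2 | $\le 0.008$ | $\ge 0.5$ |
| 1200 | 1000 | 5 | $\le 0.035$ | $\ge 0.2$ |
| 11000 | 10000 | 10 | $\le 0.012$ | $\ge 0.1$ |

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and subscripts indicate dependence on parameters. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## II. Main Results

We first describe what the public measurements alone reveal.

**Theorem 1.** *Let $k\ge0$ be an integer such that $q=(k+1)(m-d)-d\ge1$, and set*

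$$S=(k+2)^{C(k+1)m/q}\,N^{(k+2)/q}.$$

*For any $t\ge1$, the following holds with probability at least $1-t^{-q}$ over $A$. For every $\mathbf y\in\mathbb R^m$ there is a flat $\mathcal F(\mathbf y)$ of dimension at most $k$ such that*

$$\operatorname{dist}(\mathbf u,\mathcal F(\mathbf y))\le tS\,\|\mathbf y-A\mathbf u\|\qquad\text{for all }\mathbf u\in\mathcal M. \tag{3}$$

Some comments are in order:

- One matrix serves all signals and noise vectors, and $\mathcal F(\mathbf y)$ is chosen without knowing the noise level.
- The constant does not depend on $n$ or on the angles between the flats.
- The exponent of $N$ equals $1/(m-d-\frac m{k+2})$. Compared with [1], publishing the matrix costs the equivalent of $m/(k+2)$ measurements in this exponent.
- Over finite fields, confining candidates to a small affine space is a familiar step in list decoding [11], [12]. Theorem 1 is a metric counterpart for arbitrary unions.

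Both the condition on $k$ and the exponent of $N$ are optimal.

**Proposition 1.** *Let $m>d$ and $N\ge k+2$. There is a union of $N$ flats of dimension $d$ with the following properties. If $q\le0$, then almost surely no finite constant can replace $tS$ in (3). If $q\ge1$, then with probability at least $c_{m,k}$, every such constant is at least $c_{m,k}N^{(k+2)/q}$.*

To use the hidden rows, define

$$\hat{\mathbf x}=\arg\min_{\mathbf x\in\mathcal F(\mathbf y)}\|\mathbf y'-B\mathbf x\|,\qquad \rho_A(\mathbf x)=\inf_{\mathbf u\in\mathcal M}\big(\|\mathbf x-\mathbf u\|+\|A(\mathbf x-\mathbf u)\|\big).$$

Note that $\rho_A(\mathbf x)\le(1+\|A\|)\operatorname{dist}(\mathbf x,\mathcal M)$. So $\rho_A$ is comparable to the usual approximation error when $n=O(m)$. For larger $n$, a factor of order $\sqrt{n/m}$ is known to be necessary in uniform guarantees [13].

**Theorem 2.** *Fix $A$ in the event of Theorem 1 and any $(\mathbf x^\star,\mathbf w,\mathbf w')$. Put $\Delta=tS(\rho_A(\mathbf x^\star)+\|\mathbf w\|)$. If $s\ge k$, then for every $\eta>0$,*

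$$\mathbf P_B\big[\|\hat{\mathbf x}-\mathbf x^\star\|\le C_{s,\eta}(\Delta+\|\mathbf w'\|)\big]\ge1-\eta.$$

*If $s\ge k+2$, then*

$$\mathbf E_B\|\hat{\mathbf x}-\mathbf x^\star\|^2\le\Delta^2+\frac{k}{s-k-1}\big(\Delta^2+\|\mathbf w'\|^2\big).$$

*Proof.* Let $\mathbf h$ be $\mathbf x^\star$ minus its projection onto $\mathcal F(\mathbf y)$. By (3), $\|\mathbf h\|\le\Delta$. This settles the case where the flat is a point. Otherwise, let the $k'\le k$ columns of $O$ be an orthonormal basis of its directions. Then

$$\|\hat{\mathbf x}-\mathbf x^\star\|^2=\|\mathbf h\|^2+\|(BO)^\dagger(B\mathbf h+\mathbf w')\|^2.$$

The matrix $BO$ is rotationally invariant and independent of $B\mathbf h$. Given its singular values, the last term has mean $\|(BO)^\dagger\|_F^2(\|\mathbf h\|^2+\|\mathbf w'\|^2)/s$. The factor $\|(BO)^\dagger\|_F^2/s$ is almost surely finite, and its law depends only on $(s,k')$. Markov's inequality gives the first claim. For $s\ge k'+2$ this factor has the inverse Wishart mean $k'/(s-k'-1)$, which gives the second. □

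### A. The number of hidden rows

The converse holds for every public matrix, Gaussian or not.

**Theorem 3.** *Put $j=s+1$, and suppose that $j(m-d)\le d$ and $N\ge(40j)^j$. There is a union $\mathcal M$ of at most $N$ flats of dimension $d$ in $\mathbb R^{d+j(d+1)}$ such that the following hold for every matrix $A$ with $m$ rows.*

*(a) Let $B$ be any random matrix with $s$ rows satisfying $\mathbf E\|B\mathbf x\|^2\le\|\mathbf x\|^2$ for all $\mathbf x$. For every estimator there are $\mathbf x^\star\in\mathcal M$, $\mathbf w$ and $\mathbf w'$ such that*

$$\mathbf P_B\left[\|\hat{\mathbf x}-\mathbf x^\star\|>\frac{c\,N^{1/j}}{j^{3/2}(1+\|A\|)}\big(\|\mathbf w\|+\|\mathbf w'\|\big)\right]\ge\frac12.$$

*(b) Let $s=0$, so that the hypothesis reads $m\le2d$. For every rule mapping $\mathbf y$ to $L\le N/4$ points, there are $\mathbf x^\star\in\mathcal M$ and $\mathbf w$ such that each output point has positive error, at least $N\|\mathbf w\|/(4L(1+\|A\|))$.*

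**Corollary 1.** *Fix $s$ and $\varepsilon>0$. Let $d\to\infty$ with $m/d\to1+\varepsilon$, $N\to\infty$ and $\log N=O(d)$. If $(s+1)\varepsilon>1$, every union admits recovery that is stable in probability with a constant independent of $d$. If $(s+1)\varepsilon<1$, there are unions for which every estimator has a constant of order at least $N^{1/(s+1)}$.*

*Proof.* In the first case apply Theorem 2 with $k=s$ and $t=2$. Then $q$ is proportional to $d$, so $S=O(1)$, and $A$ fails with probability at most $2^{-q}$. In the second case apply Theorem 3(a). There $n=O(m)$, so $\|A\|=O(1)$ with probability tending to one. □

In [1], exact and stable recovery have the same threshold. Here they separate. When $m>d$, almost surely every $\mathbf y$ has at most $N$ preimages in $\mathcal M$, so one hidden row gives exact recovery without noise. A bounded stability constant requires about $1/\varepsilon$ hidden rows.

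### B. Sparse signals

By Theorem 3(b), the flat in Theorem 1 cannot in general be replaced by a short list. For sparse vectors it can be replaced by $k+1$ points.

**Theorem 4.** *Let $\mathcal M$ be the set of $d$-sparse vectors, so that $N=\binom nd$. Let $L\ge1$ and suppose that $q=L(m-d)-d\ge4L^3$. With probability at least $1-e^{-m}$, every $\mathbf y$ admits a list $\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_L$ such that*

$$\min_a\|\hat{\mathbf x}_a-\mathbf u\|\le\exp\Big(C_L\frac{m+\log N}{q}\Big)\|\mathbf y-A\mathbf u\|\qquad\text{for all }\mathbf u\in\mathcal M.$$

If $n=O(d)$ and $m/d\to1+\varepsilon$, this constant is bounded whenever $L\varepsilon>1$. One hidden row then suffices for every $\varepsilon>0$. Indeed, write $|B(\hat{\mathbf x}_a-\mathbf x^\star)|=|g_a|\,\|\hat{\mathbf x}_a-\mathbf x^\star\|$ with each $g_a$ standard normal. The candidate that best fits $\mathbf y'$ has error at most

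$$\frac{\max_a|g_a|\cdot\min_a\|\hat{\mathbf x}_a-\mathbf x^\star\|+2\|\mathbf w'\|}{\min_a|g_a|}.$$

If $L\varepsilon<1$ and $n>m$, lists of size $L$ fail even without noise, by the generalized Singleton bound [7]. To see this, take a nonzero $\mathbf v\in\ker A$ supported on $m+1$ coordinates, and split these into nearly equal blocks $0,\dots,L$. Let $\mathbf x$ equal $a\mathbf v$ on block $a$. The $L+1$ vectors $\mathbf x-a\mathbf v$ are distinct, have the same measurements, and are $d$-sparse for large $d$.

## III. Secant planes of a fixed tuple of flats

This section bounds the probability that $A$ nearly annihilates an $r$-dimensional plane spanned by points of $r+1$ given flats. Those points may be far apart or almost affinely dependent, so we discretize the planes they span.

We use Warren's theorem [14]: any $\ell\ge D$ real polynomials of degree at most $b$ in $D$ variables realize at most $(4eb\ell/D)^D$ strict sign patterns. Passing from sign patterns to packing numbers is an idea of Dudley [15] and Haussler [16].

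**Lemma 1.** *Let $X$ be an $n\times r$ matrix depending affinely on $D$ real parameters. Let $\mathcal P$ be the set of orthogonal projectors onto its range, over parameters for which it has rank $r$. For $0<\delta\le1$, any subset of $\mathcal P$ that is $\delta$-separated in Frobenius norm has at most $(2r)^{CD}\delta^{-D}$ elements.*

*Proof.* Assume $D\ge1$, and let $\mathcal Q$ be a nonempty separated set. It is finite by boundedness. Let $f\ge1$ be the least number such that every closed ball of radius $R\ge\delta$ centered in $\mathcal Q$ contains at most $(fR/\delta)^D$ points of $\mathcal Q$. Choose a ball attaining equality, with center $P_0$ and radius $R$, and call its set of points $\mathcal Q_0$.

Consider the random test $\varphi(P)=\langle G,P-P_0\rangle+Rg$, where $G$ and $g$ are independent standard Gaussians. Let $P,P'\in\mathcal Q_0$ be at distance $\rho$. The vectors $(P-P_0,R)$ and $(P'-P_0,R)$ have norm at most $\sqrt2R$ and span a parallelogram of area at least $R\rho$. Their angle is therefore at least $\rho/(2R)$. So the test gives them different signs with probability at least $\rho/(2\pi R)$.

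Draw $\ell=\lceil2\pi(R/\delta)D\log(4f)\rceil$ independent tests. Fix $P\in\mathcal Q_0$, and group the other points by which interval $[i\delta,(i+1)\delta)$ contains their distance from $P$. The expected number sharing all signs with $P$ is at most

$$\sum_{i\ge1}(f(i+1))^D(4f)^{-iD}\le\sum_{i\ge1}(i+1)4^{-i}<1.$$

The number of sign patterns is the sum, over $P$, of the reciprocal of the size of its class. By Jensen's inequality its expectation is at least $|\mathcal Q_0|/2$.

On the other hand, $\varphi(X(X^TX)^{-1}X^T)\det(X^TX)$ is a polynomial of degree at most $2r$ in the parameters. Warren's theorem gives

$$(fR/\delta)^D\le2(8er\ell/D)^D.$$

Hence $f\le Cr\log(4f)$, and so $f\le Cr^2$. All of $\mathcal Q$ lies within distance $2\sqrt r$ of $P_0$, so $|\mathcal Q|\le(2\sqrt r f/\delta)^D$. □

**Lemma 2.** *Fix $r+1$ flats of dimension at most $d$, not necessarily distinct, and suppose that $q=rm-(r+1)d\ge1$. Let $\mathcal P$ consist of the projectors onto $\operatorname{span}(\mathbf u_1-\mathbf u_0,\dots,\mathbf u_r-\mathbf u_0)$, where the $\mathbf u_i$ are affinely independent and $\mathbf u_i$ lies in the $i$th flat. For $0<\delta\le1/2$,*

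$$\mathbf P\big[\|AP\|_F\le\delta\text{ for some }P\in\mathcal P\big]\le(2r)^{Crm}\delta^q.$$

*Proof.* Apply Lemma 1 with $D=(r+1)d$ to obtain a $\delta$-net of $\mathcal P$. All the planes lie in a fixed subspace of dimension at most $D+r\le2rm$. Let $\Pi$ be its projector.

For a net point $P_0$, put $Y=\|A(\Pi-P_0)\|$. This variable is independent of $AP_0$. If $\|AP\|_F\le\delta$ and $\|P-P_0\|_F\le\delta$, then

$$\|AP_0\|_F\le\delta+\delta\|A\Pi\|\le\delta+\delta(Y+\|AP_0\|_F),$$

and so $\|AP_0\|_F\le2\delta(1+Y)$.

Since $m\|AP_0\|_F^2\sim\chi^2_{rm}$, we have $\mathbf P[\|AP_0\|_F\le u]\le(eu^2/r)^{rm/2}$. The standard Gaussian norm bound

$$\mathbf P[Y>1+\sqrt{2r}+u]\le e^{-mu^2/2}$$

gives $\mathbf E(1+Y)^{rm}\le(C\sqrt r)^{rm}$. Conditioning on $Y$ shows that each net point contributes probability at most $(C\delta)^{rm}$. Summing over the net and using $rm-D=q$ proves the lemma. □

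## IV. Localization in a union of flats

We now turn Lemma 2 into a statement about all points consistent with an observation.

### A. Proof of Theorem 1

Put $r=k+1$ and $\delta=4r/(tS)$. If the constant in $S$ is large enough, then $\delta\le1/2$ and, since $q\le rm$,

$$N^{r+1}(2r)^{Crm}\delta^q\le t^{-q},$$

where $C$ is the constant of Lemma 2. Thus, with probability at least $1-t^{-q}$,

$$\|AP\|_F>\delta \tag{4}$$

for every projector $P$ onto the directions of $r+1$ affinely independent points of $\mathcal M$. The rest of the argument is deterministic.

Given $\mathbf y$, let $\mathbf u_0$ minimize $\|\mathbf y-A\mathbf u\|$ over $\mathcal M$. Put $\Lambda=2r/\delta$ and

$$\mathcal V=\{\mathbf v=\lambda(\mathbf u-\mathbf u_0):\ \lambda\in\mathbb R,\ \mathbf u\in\mathcal M,\ \|A\mathbf v\|\le1\}.$$

We claim that some linear subspace $H$ of dimension at most $k$ lies within $\Lambda$ of every point of $\mathcal V$. Such subspaces form a compact set, and each point imposes a closed condition. It is therefore enough to treat a finite subset of $\mathcal V$.

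From that subset, choose $\mathbf v_1,\dots,\mathbf v_j$ with $0\le j\le r$ to maximize $\operatorname{vol}(\mathbf v_1,\dots,\mathbf v_j)/\Lambda^j$. Here vol is the volume of the parallelepiped, and the empty tuple has value one. Let $H$ be the span and $P$ its projector.

Deleting a vector cannot increase the objective, so each $\mathbf v_i$ is at distance at least $\Lambda$ from the span of the others. The dual basis $\mathbf v_i^*$ of $H$ therefore has norms at most $1/\Lambda$, and

$$\|AP\|_F=\Big\|\sum_i(A\mathbf v_i)(\mathbf v_i^*)^T\Big\|_F\le r/\Lambda=\delta/2.$$

By (4), $j\le k$. Adding a vector cannot increase the objective either, so every vector of the subset is within $\Lambda$ of $H$. This proves the claim.

Set $\mathcal F(\mathbf y)=\mathbf u_0+H$. By scaling, every $\mathbf u\in\mathcal M$ satisfies

$$\operatorname{dist}(\mathbf u,\mathcal F(\mathbf y))\le\Lambda\|A(\mathbf u-\mathbf u_0)\|\le2\Lambda\|\mathbf y-A\mathbf u\|.$$

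Since $2\Lambda=tS$, this is (3). □

### B. Proof of Proposition 1

Take $\mathcal M_i=\mathbf b_i+V_i$, where the $\mathbf b_i$ and bases of the $V_i$ together form an orthonormal system. Points from $k+2$ different flats are orthogonal and have norm at least one. A $k$-dimensional flat lies in a linear space of dimension at most $k+1$, so it misses one of these points by at least $(k+2)^{-1/2}$.

Consequently, if $k+2$ of the images $A\mathcal M_i$ pass within $\tau$ of one point $\mathbf y$, the constant in (3) is at least $1/(\tau\sqrt{k+2})$.

The images are independent random flats of codimension $p=m-d$, and $(k+2)p=m+q$. If $q\le0$, any $k+2$ of them intersect almost surely. This proves the first assertion.

Now let $q\ge1$, and allow implied constants to depend on $(m,k)$. Form $k+2$ groups of $N'=\lfloor N/(k+2)\rfloor$ flats. Put $\tau=(N')^{-(k+2)/q}$ and $\mu=N'\tau^p$, so that $\mu^{k+2}=\tau^m$. Let $n_g(\mathbf y)$ count the images in group $g$ that pass within $\tau$ of $\mathbf y$.

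The distance from $\mathbf y$ to $A\mathcal M_i$ is $\|\Pi_i(\mathbf y-A\mathbf b_i)\|$, where $\Pi_i$ is a uniformly random projector of rank $p$, independent of $A\mathbf b_i$. Passing within $\tau$ of both $\mathbf y$ and $\mathbf z$ forces $\|\Pi_i(\mathbf y-\mathbf z)\|\le2\tau$. Hence, for $\mathbf y,\mathbf z$ in the unit ball,

$$\mathbf E\,n_g(\mathbf y)\asymp\mu,\qquad \mathbf E[n_g(\mathbf y)n_g(\mathbf z)]\lesssim\mu^2+\mu\min\{1,\tau/\|\mathbf y-\mathbf z\|\}^p.$$

Let $Z=\int_{\|\mathbf y\|\le1}\prod_gn_g(\mathbf y)\,d\mathbf y$. The groups are independent and $(k+2)p>m$, so

$$\mathbf EZ\asymp\tau^m,\qquad\mathbf EZ^2\lesssim\mu^{2(k+2)}+\mu^{k+2}\tau^m\lesssim\tau^{2m}.$$

Thus $\mathbf P[Z>0]\ge(\mathbf EZ)^2/\mathbf EZ^2\gtrsim1$, as required. □

## V. The need for hidden rows

To prove Theorem 3, we take the flats from a smooth $j$-parameter family. The adversary uses its $d$ free coordinates to reach a point where $j$ tangent directions of the family are invisible to $A$.

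### A. A nearly invisible disc

Let $\ell=\lfloor N^{1/j}\rfloor$. Divide $[-1/\ell,1/\ell]^j$ into $\ell^j$ equal cubes, and let $\mathcal T$ be the set of their centers. Define

$$\mathcal M=\bigcup_{\boldsymbol\tau\in\mathcal T}\big\{(\mathbf a,\ \boldsymbol\tau\otimes(\mathbf a,1)):\mathbf a\in\mathbb R^d\big\},\qquad\eta=2\sqrt j/\ell.$$

**Lemma 3.** *For every $A$ there are a point $\mathbf u_0$, a radius $R>0$ and a $j$-dimensional subspace $K$ with the following property. For each $\mathbf g\in K$ with $\|\mathbf g\|\le R$, some $\mathbf u(\mathbf g)\in\mathcal M$ satisfies*

$$\|\mathbf u(\mathbf g)-\mathbf u_0-\mathbf g\|\le\eta R,\qquad\|A(\mathbf u(\mathbf g)-\mathbf u_0)\|\le(1+\|A\|)\eta R.$$

*Proof.* Choose a generic matrix $\tilde A=[A_0,A_1,\dots,A_j]$ with $\|\tilde A-A\|\le\eta$. Here $A_0$ has $d$ columns and the other blocks have $d+1$. The conditions

$$A_i(\mathbf a,1)\in\operatorname{range}(A_0),\qquad i=1,\dots,j,$$

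form $j(m-d)_+\le d$ affine equations in $\mathbf a$. Their linear part has full row rank by genericity, so they have a solution $\mathbf a$.

The space $\{(\mathbf h,\boldsymbol\tau\otimes(\mathbf a,1)):\mathbf h\in\mathbb R^d,\boldsymbol\tau\in\mathbb R^j\}$ has dimension $d+j$, and $\tilde A$ maps it into $\operatorname{range}(A_0)$. It therefore contains a $j$-dimensional subspace $K\subset\ker\tilde A$.

Put $\mathbf u_0=(\mathbf a,0)$ and $R=\|(\mathbf a,1)\|/\ell$. If $\mathbf g=(\mathbf h,\boldsymbol\tau\otimes(\mathbf a,1))\in K$ has norm at most $R$, then $\|\mathbf h\|\le R$ and $\|\boldsymbol\tau\|\le1/\ell$. Choose $\boldsymbol\tau'\in\mathcal T$ within $\sqrt j/\ell^2$ of $\boldsymbol\tau$, and set

$$\mathbf u(\mathbf g)=(\mathbf a+\mathbf h,\ \boldsymbol\tau'\otimes(\mathbf a+\mathbf h,1)).$$

Then

$$\mathbf u(\mathbf g)-\mathbf u_0-\mathbf g=\big(0,\ (\boldsymbol\tau'-\boldsymbol\tau)\otimes(\mathbf a,1)+\boldsymbol\tau'\otimes(\mathbf h,0)\big).$$

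Each summand has norm at most $\sqrt jR/\ell$, which gives the first bound. The second follows because $\|A\mathbf g\|\le\eta R$. □

### B. Proof of Theorem 3

Take $\mathbf x^\star=\mathbf u(\mathbf g)$ and $\mathbf w=A(\mathbf u_0-\mathbf x^\star)$. Then $\mathbf y=A\mathbf u_0$ for every $\mathbf g$.

For (a), draw $\mathbf g$ uniformly from the ball of radius $R$ in $K$. Independently draw $\mathbf w'\sim N(0,\sigma^2I_s)$ with $\sigma=10\eta R$. Replacing $\mathbf y'$ by $B(\mathbf u_0+\mathbf g)+\mathbf w'$ changes the joint law of $(\mathbf g,B,\mathbf y')$ in total variation by at most

$$\mathbf E\|B(\mathbf x^\star-\mathbf u_0-\mathbf g)\|/(2\sigma)\le1/20.$$

Since $j>s$, there is a unit vector $\mathbf e\in K\cap\ker B$. After the replacement, the estimate does not depend on the coordinate of $\mathbf g$ along $\mathbf e$. The ratio of the volumes of the unit balls in dimensions $j-1$ and $j$ is at most $\sqrt j/2$. Integrating along $\mathbf e$ therefore gives

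$$\mathbf P\big[\|\hat{\mathbf x}-\mathbf u_0-\mathbf g\|\le R/(10\sqrt j)\big]\le1/10.$$

The assumption on $N$ gives $\eta\le1/(20\sqrt j)$. In the original model, then, $\|\hat{\mathbf x}-\mathbf x^\star\|>R/(20\sqrt j)$ with probability at least $0.85$. Also $\|\mathbf w'\|\le3\sigma\sqrt s$ with probability at least $8/9$.

By averaging, we can fix $(\mathbf g,\mathbf w')$ satisfying this noise bound so that the error bound holds with probability at least $1/2$ over $B$. Part (a) follows from

$$\|\mathbf w\|+\|\mathbf w'\|\le(1+\|A\|+30\sqrt s)\,\eta R,\qquad\eta\le4\sqrt j\,N^{-1/j}.$$

For (b), the disc is a segment of length $2R$ and $\eta=2/N$. Some $\mathbf u_0+\mathbf g$ on it is at distance at least $R/L$ from all $L$ outputs. Each error is then at least $R/(2L)$, while $\|\mathbf w\|\le2(1+\|A\|)R/N$. □

## VI. Lists for sparse signals

This section proves Theorem 4. The passage to a minimal sublist follows Alrabiah, Guruswami and Li [17]. Lemma 4 is a volumetric form of a dimension count of Chen and Zhang [18].

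### A. A determinant inequality

Fix supports $T_0,\dots,T_L$ of size $d$. Let $\Omega$ be their union, and put $\nu=|\Omega|\le Lm$ and $\lambda=(L+1)d/L$. Thus $m-\lambda=q/L$. For $i\in\Omega$ let $Z_i=\{a:i\notin T_a\}$, and for $J\subset\{0,\dots,L\}$ define

$$\omega(J)=\sum_{i\in\Omega}(|Z_i\cap J|-1)_+.$$

The full index set has $\omega\ge(L+1)(\nu-d)-\nu=(\nu-\lambda)L$. Choose $J$ minimal subject to $|J|\ge2$ and $\omega(J)\ge(\nu-\lambda)(|J|-1)$, and replace each $Z_i$ by $Z_i\cap J$. By minimality, any partition of $J$ into parts $J_1,\dots,J_p$ satisfies

$$\sum_i(\#\{\text{parts meeting }Z_i\}-1)_+=\omega(J)-\sum_l\omega(J_l)\ge(\nu-\lambda)(p-1). \tag{5}$$

Let $H=\{\mathbf c\in\mathbb R^J:\sum_ac_a=0\}$, and let $H_i$ consist of its vectors supported on $Z_i$. Write $\det(\Gamma|H_i)$ for the determinant of the compression of $\Gamma$ to $H_i$, with value one if $H_i=\{0\}$.

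**Lemma 4.** *Every symmetric operator $\Gamma\succeq I$ on $H$ satisfies*

$$\prod_{i\in\Omega}\frac{\det\Gamma}{\det(\Gamma|H_i)}\le(|J|\det\Gamma)^\lambda.$$

*Proof.* Regard the standard basis of $\mathbb R^J$ as the vertices of a simplex, with distances measured by $\Gamma$. For $Z\subset J$, let $V(Z)$ be the product of the successive heights of that face, with $V(Z)=1$ if $|Z|\le1$. Gram determinants give

$$V(J)^2=|J|\det\Gamma,\qquad V(Z_i)^2=\max(|Z_i|,1)\det(\Gamma|H_i).$$

It therefore suffices to prove that $\prod_iV(Z_i)\ge V(J)^{\nu-\lambda}$.

Order the vertices by starting anywhere and repeatedly taking the remaining vertex *nearest* to the affine hull of those already taken. Let $h_b$ be this distance at step $b$. Since $\Gamma\succeq I$, we have $h_b\ge1$.

Let $z<z'$ be consecutive members of $Z_i$ in this order. The height of $z'$ above the earlier members of $Z_i$ is at least $h_b$ for every $z<b\le z'$. Indeed, those members were taken before step $b$, and $z'$ was still available at that step.

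For $\theta\ge0$, cut the order just before each $b$ with $\log h_b>\theta$. This produces a partition into $p(\theta)$ intervals. The preceding observation shows that

$$\log V(Z_i)\ge\int_0^\infty(\#\{\text{intervals meeting }Z_i\}-1)_+\,d\theta,$$

while $\log V(J)=\int_0^\infty(p(\theta)-1)\,d\theta$. Sum over $i$ and apply (5). □

### B. Proof of Theorem 4

Let $\mathcal U$ be the space of linear maps $X:H\to\mathbb R^\Omega$ whose $i$th row lies in $W_i=H\cap H_i^\perp$. Its dimension is at most $L^2m$. Put $M=m+\log N$. We first show that, for a suitable $S_0=\exp(C_LM/q)$,

$$\|X\|_F\le S_0\|AX\|_F\qquad\text{for all }X\in\mathcal U, \tag{6}$$

except with probability $e^{-(L+1)M}$.

The columns of $A$ indexed by $\Omega$ have operator norm at most $\beta=C_L\sqrt{M/m}\ge1$, except with half that probability. Take a maximal $1$-separated subset of the Frobenius sphere of radius $S_0$ in $\mathcal U$. If the norm bound holds and (6) fails, some net point has $\|AX\|_F\le2\beta$. For a fixed $X$, with $\Gamma_X=I+X^TX$,

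$$\mathbf P[\|AX\|_F\le2\beta]\le e^{2m\beta^2}\,\mathbf E\,e^{-m\|AX\|_F^2/2}=e^{2m\beta^2}(\det\Gamma_X)^{-m/2}. \tag{7}$$

Group the net points by placing each entry of $X^TX$, in an orthonormal basis of $H$, in an interval of length $1/L$. There are at most $(3LS_0^2)^{L^2}$ classes. Fix a class, and let $\Gamma$ be the matrix $\Gamma_X$ of one member. Every member satisfies $\|\Gamma_X-\Gamma\|\le1$, and hence $\Gamma/2\preceq\Gamma_X\preceq2\Gamma$.

The disjoint open balls of radius $1/2$ about the members lie in the ellipsoid

$$\{X\in\mathcal U:\|X\Gamma^{-1/2}\|_F\le\sqrt{2L}+1/2\}.$$

Jacobi's identity gives $\det(\Gamma^{-1}|W_i)=\det(\Gamma|H_i)/\det\Gamma$. Comparing volumes and applying Lemma 4 bounds the size of the class by

$$e^{C_Lm}\prod_i\det(\Gamma^{-1}|W_i)^{-1/2}\le e^{C_Lm}(\det\Gamma)^{\lambda/2}.$$

Now use (7), together with $\det\Gamma\ge S_0^2$ and $m-\lambda=q/L$. The total probability over the net is at most

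$$e^{C_LM}S_0^{\,2L^2-q/L}\le e^{C_LM}S_0^{-q/(2L)}.$$

A large enough constant in $S_0$ proves (6). By a union bound, (6) holds for all $N^{L+1}$ tuples of supports with probability at least $1-e^{-m}$.

Fix $\mathbf y$ and write $e(\mathbf u)=\|\mathbf y-A\mathbf u\|$. Given sparse vectors $\mathbf u_0,\dots,\mathbf u_L$, choose supports of size $d$ for them and the corresponding set $J$. The map $X\mathbf c=\sum_{a\in J}c_a\mathbf u_a$ belongs to $\mathcal U$, and $\|AX\|_F^2\le\sum_{a\in J}e(\mathbf u_a)^2$. With $S_1=\sqrt{2(L+1)}\,S_0$, inequality (6) yields

$$\operatorname{diam}\{\mathbf u_a:a\in J\}\le S_1\max_{a\in J}e(\mathbf u_a). \tag{8}$$

Process any finite subset of $\mathcal M$ in order of increasing $e(\mathbf u)$. Add $\mathbf u$ to the list if it is farther than $S_1e(\mathbf u)$ from every point already listed. If $L+1$ points were added, the last member of their set $J$ would contradict (8).

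Thus every finite family of the closed balls with centers $\mathbf u\in\mathcal M$ and radii $S_1e(\mathbf u)$ is met by $L$ points. Meeting a given ball is a closed condition on $L$-tuples in the one-point compactification of $\mathbb R^n$. By compactness, $L$ points meet all the balls. Since $q\le Lm$, the factor $\sqrt{2(L+1)}$ can be absorbed into $C_L$. □

## VII. Discussion

Stable recovery near the threshold $d$ requires very little of the sensing matrix to be independent of the signal. With $(1+\varepsilon)d$ public rows, about $1/\varepsilon$ hidden rows are necessary and sufficient for general unions of $e^{O(d)}$ flats. One hidden row suffices for sparse vectors of length $O(d)$.

The quantitative picture is not complete. The prefactor in Theorem 1 is exponential in $(k+1)m/q$, whereas the corresponding factor in [1] is polynomial in $m/(m-d)$. The exponent of $N$ is optimal for localization, but we have not determined the best exponent for estimators that also use the hidden rows. Corollary 1 leaves the boundary $(s+1)\varepsilon=1$ open. Finally, the results are information-theoretic, and we give no efficient algorithm for finding the flat or the list.
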